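\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf Mean-Square Bounds for the Chemical Langevin Extended Kalman
Filter: A Short Proof on Finite Horizons and a Counterexample on the Infinite
Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chemical Langevin Equation supplies the Extended Kalman Filter with a process
noise covariance that is recomputed from the current estimate. Dash and Dey state
that the error of this filter is exponentially bounded in mean square when the
drift is a contraction, the propensities are Lipschitz and bounded along the true
trajectory, and the sampling interval is below a threshold. Their argument is set
on a finite horizon, with an additive constant that depends on the horizon. We
prove that statement from two pathwise inequalities, without their Gaussian
approximation and without the threshold. Below a closed-form threshold larger
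than theirs, the same inequalities give constants independent of the horizon.
These are valid until an estimated propensity first exceeds its bound, and for
all time if the propensities in the covariance are capped at that bound. Some
restriction is necessary: for a three-species network with non-mass-action
kinetics, all the hypotheses hold and the mean-square error of the unmodified
filter grows exponentially.
\end{abstract}

\section{INTRODUCTION}
In a Chemical Reaction Network (CRN), the reaction propensities determine both
the drift and the size of the fluctuations. The Chemical Langevin Equation
(CLE)~\cite{gillespie} makes this explicit, so an Extended Kalman Filter (EKF) can
obtain its process noise covariance by evaluating the propensities at its own
estimate~\cite{dey2019,dash2025}. This creates a feedback loop: a large error can
enlarge the covariance, and the resulting gain can enlarge the error.

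Exponential boundedness in mean square was used for nonlinear observers by Tarn
and Rasis~\cite{tarn}. Reif et al.~\cite{reif} studied it for the EKF with small
noise and small initial error. Del Moral et al.~\cite{delmoral} estimated the
error directly for contractive, fully observed diffusions. Karvonen et
al.~\cite{karvonen} extended that approach to a large class of filters, in
continuous and discrete time, whose covariance is bounded and whose error
dynamics contract. In the other direction, Krener~\cite{krener} gave an EKF that
fails to converge, and the correction step of an ensemble Kalman filter is known
to cause blow-up in some dissipative models~\cite{gottwald,kelly}.

For the CLE-based filter, the only stability theorem we know is Theorem~1 of Dash
and Dey~\cite{dash}. It asserts exponential boundedness when the sampling
interval $\delta$ is below the positive root $\delta_{max}$ of a cubic. Their
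proof expands the squared error into moments of order up to four. It then treats
the error as Gaussian with the filter's own covariance, although the gains depend
on the data, and applies moment formulas for quadratic forms and a nested
square-root recursion. The last bound grows with time, so the Remark in their
Step~4 restricts the analysis to a finite horizon $k\le N$. Their additive
constant therefore depends on $N$, while their definition of boundedness is
written for all $k$.

This note settles both readings, under their hypotheses of contractive drift and
Lipschitz propensities bounded along the true trajectory. Theorem~1(a) proves the
finite-horizon statement, which turns out to need only finiteness of moments. The
statement with constants independent of the horizon is false (Theorem~2), so it
cannot be proved as written. Theorem~1(b,c) recovers it for every
$\delta<\delta_{max}$, either up to the first time that an estimated propensity
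exceeds its bound, or for all time once the propensities in the covariance are
capped.

The covariance and gain estimates in our Step~1 are standard. They appear
in~\cite{dash}, with credit to Wei and Spall~\cite{wei}, and we reprove them.
Step~3 is a contraction argument of the kind used in~\cite{delmoral,karvonen}.
The example shares with~\cite{gottwald,kelly} the idea that the correction can
amplify the error, and uses a different construction. Section~2 fixes the model
and the filter, Section~3 proves the bounds, Section~4 gives the example and
Section~5 concludes.

\section{SYSTEM DESCRIPTION AND DEFINITIONS}
\subsection{Dynamics of the Reaction Network}
Take $n$ species and $m$ reactions, with stoichiometric matrix
$V\in\mathbb{R}^{n\times m}$ and propensity vector
$\mathcal{A}=(a_1,\dots,a_m)^T$. The sampled CLE, with measurements in
$\mathbb{R}^p$, is
\begin{gather}
x_{k+1}=f(x_k)+G(x_k)w_k,\qquad y_k=Cx_k+v_k, \label{model}\\
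f(x)=x+\delta V\mathcal{A}(x),\qquad
G(x)=\sqrt{\delta}\,V\operatorname{diag}\big(\sqrt{a_j(x)}\big). \notag
\end{gather}
Vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the
positive semidefinite order. We fix positive numbers $\mathbf{v}\ge\|V\|$ and
$\mathbf{c}\ge\|C\|$.

\subsection{State Estimation with the EKF}
Starting from $(\hat x_0^+,P_0^+)$, and with $F_k$ the Jacobian of $f$ at
$\hat x_k^+$, the filter alternates two steps.
\begin{align*}
\textbf{Prediction:}\quad
&\hat x_{k+1}^-=f(\hat x_k^+),\qquad P_{k+1}^-=F_kP_k^+F_k^T+Q_k.\\
\textbf{Correction:}\quad
&S_{k+1}=CP_{k+1}^-C^T+R,\qquad K_{k+1}=P_{k+1}^-C^TS_{k+1}^{-1},\\
&\hat x_{k+1}^+=\hat x_{k+1}^-+K_{k+1}(y_{k+1}-C\hat x_{k+1}^-),\\
&P_{k+1}^+=(I-K_{k+1}C)P_{k+1}^-.
\end{align*}
The error is $e_k=x_k-\hat x_k^+$. The filter studied in~\cite{dash} uses
\begin{equation}
Q_k=\delta V\operatorname{diag}\big(a_j(\hat x_k^+)\big)V^T. \label{Q}
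\end{equation}
Given a bound $C_A$ on the propensities, the \emph{capped filter} differs only in
using
\begin{equation}
Q_k=\delta V\operatorname{diag}\big(\min\{a_j(\hat x_k^+),C_A\}\big)V^T.
\label{Qcap}
\end{equation}

\section{STOCHASTIC STABILITY ANALYSIS}
\noindent\textbf{Definition 1:} \textit{The process $e_k$ is exponentially
bounded in mean square on the horizon $N\le\infty$ if there are $C_0,C_1>0$ and
$\gamma\in(0,1)$ such that}
\[
E(\|e_k\|^2)\le C_1\gamma^kE(\|e_0\|^2)+C_0
\qquad\textit{for all integers } 0\le k\le N.
\]

Let $D$ be an open set that contains the states and the estimates, for instance
$D=\mathbb{R}^n$.

\smallskip
\noindent\textbf{Assumption 1.} The noises $w_k\sim\mathcal{N}(0,I_m)$ and
$v_k\sim\mathcal{N}(0,R)$ are mutually independent, and
$r=\lambda_{min}(R)>0$.

\noindent\textbf{Assumption 2.} On $D$, the map $f$ is differentiable and
$L_f$-Lipschitz, with $0<L_f<1$.

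\noindent\textbf{Assumption 3.} The pair $(x_0,\hat x_0^+)$ is independent of the
noises and has finite moments of all orders. The matrix $P_0^+\succeq0$ is
deterministic.

\noindent\textbf{Assumption 4.} On $D$, the map $\mathcal{A}$ is nonnegative and
$L_a$-Lipschitz, with $L_a>0$. For some $C_A>0$ and all $k$,
$E\|\mathcal{A}(x_k)\|\le C_A$.

\smallskip
These cover the setting of~\cite{dash}. There the Lipschitz bounds are applied to
the pair $(x_k,\hat x_k^+)$, the initial error is known or Gaussian, and the
state stays in a compact set $\Omega$ on which $\|\mathcal{A}\|\le C_A$. We
require this last bound only in the mean. That paper uses both $\|R\|=r$ and
$\|R^{-1}\|=1/r$, which amounts to $R=rI$. We keep only the second identity.

Put
\[
\rho=\frac{\mathbf{c}}{r},\qquad
\beta_1=\frac{\mathbf{v}^2C_A}{1-L_f^2},\qquad
\alpha=1+\rho\mathbf{c}\delta\beta_1,\qquad
\delta_*=\frac{1-L_f}{L_f\,\rho\mathbf{c}\beta_1},
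\]
so that $\delta<\delta_*$ means $\alpha L_f<1$. For comparison, the condition
$\delta<\delta_{max}$ of~\cite{dash} means $g(\delta)<1$, where
\begin{equation}
g(\delta)=\alpha^2L_f^2+m\delta^3\beta^2\mathbf{v}^2C_A
+(2m\alpha+p)\delta^2\beta_0\beta, \label{g}
\end{equation}
$\beta_0=\mathbf{v}^2L_a$ and $\beta=\rho\mathbf{c}\beta_0$. Since
$(\alpha L_f)^2<g(\delta)$, we have $\delta_{max}<\delta_*$.

\medskip
\noindent\textbf{Theorem 1:} \textit{Let Assumptions 1--4 hold.}
\begin{itemize}
\item[(a)] \textit{For every $N<\infty$ and $\gamma\in(0,1)$, the error of the
filter with covariance~\eqref{Q} satisfies Definition~1 with $C_1=1$ and with
$C_0$ depending on $N$, the model and the initial data. In particular, this holds
with $\gamma=g(\delta)$ whenever $\delta<\delta_{max}$.}

\item[(b)] \textit{Let $\delta<\delta_*$, and let $\tau\le\infty$ be the first
$k$ with $\max_ja_j(\hat x_k^+)>C_A$. For the same filter and all $k\ge0$,
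\begin{equation}
E\big(\|e_k\|^2\mathbf{1}_{\{k\le\tau\}}\big)\le
2B^2(\alpha L_f)^{2k}E(\|e_0\|^2)
+2\Big(\frac{B\alpha\sigma}{1-\alpha L_f}\Big)^2, \label{main}
\end{equation}
where
\[
B=\exp\Big(\frac{\rho\mathbf{c}\|P_0^+\|}{1-L_f^2}\Big),\qquad
\sigma=\mathbf{v}\sqrt{m\delta C_A}+\frac{\sqrt{\operatorname{tr}R}}{\mathbf{c}}.
\]
In particular, Definition~1 holds with $N=\infty$ if the estimates stay in a set
on which $\|\mathcal{A}\|\le C_A$.}

\item[(c)] \textit{Let $\delta<\delta_*$. The capped filter~\eqref{Qcap}
satisfies~\eqref{main} without the indicator, and hence Definition~1 with
$N=\infty$.}
\end{itemize}

The proof has three steps:
\begin{itemize}
\item[1.] We bound the covariance and the error along each sample path.
\item[2.] We deduce that all moments are finite, which gives (a).
\item[3.] We iterate the same bounds while $Q_k$ is bounded, which gives (b)
and~(c).
\end{itemize}

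\noindent\textbf{Step 1:} Let $\lambda_0=\|P_0^+\|$ and $\lambda_k=\|P_k^-\|$ for
$k\ge1$. The identities
\[
P_k^+=P_k^--K_kS_kK_k^T=(I-K_kC)P_k^-(I-K_kC)^T+K_kRK_k^T
\]
show inductively that $0\preceq P_k^+\preceq P_k^-$. Since $\|F_k\|\le L_f$,
\begin{equation}
\lambda_{k+1}\le L_f^2\lambda_k+\|Q_k\|. \label{cov}
\end{equation}
From $S_k\succeq rI$ we get $\|K_k\|\le\rho\lambda_k$. Thus $\|I-K_kC\|$ and
$\mathbf{c}\|K_k\|$ are both at most $1+\rho\mathbf{c}\lambda_k$. Subtracting the
filter from~\eqref{model} gives
\[
e_{k+1}=(I-K_{k+1}C)\big(f(x_k)-f(\hat x_k^+)+G(x_k)w_k\big)-K_{k+1}v_{k+1}.
\]
With $\xi_k=\|G(x_k)w_k\|+\|v_{k+1}\|/\mathbf{c}$, it follows that
\begin{equation}
\|e_{k+1}\|\le(1+\rho\mathbf{c}\lambda_{k+1})\big(L_f\|e_k\|+\xi_k\big).
\label{err}
\end{equation}

\noindent\textbf{Step 2:} The random variables with finite moments of all orders
form a class that is closed under sums and products and contains the norms of the
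noises. It contains $\|x_0\|$, $\|e_0\|$ and $\lambda_0$. Suppose it contains
$\|x_k\|$, $\|e_k\|$ and $\lambda_k$. The maps $f$, $\mathcal{A}$ and $G$ grow at
most linearly on $D$, and $\hat x_k^+=x_k-e_k$, so the class contains
$\|x_{k+1}\|$, $\|Q_k\|$ and $\xi_k$. It then contains $\lambda_{k+1}$
by~\eqref{cov} and $\|e_{k+1}\|$ by~\eqref{err}. By induction,
$C_0=1+\max_{k\le N}E(\|e_k\|^2)$ is finite, which proves~(a).

\medskip
\noindent\textbf{Step 3:} Fix $k$, and consider a sample path on which
$\|Q_j\|\le\delta\mathbf{v}^2C_A$ for all $j<k$. This holds on $\{k\le\tau\}$ in
case~(b), and on every path in case~(c). For $j\le k$, inequality~\eqref{cov}
gives $\lambda_j\le\delta\beta_1+L_f^{2j}\lambda_0$. As $\alpha\ge1$,
\[
1+\rho\mathbf{c}\lambda_j\le\alpha\exp\big(\rho\mathbf{c}\lambda_0L_f^{2j}\big).
\]
A product of $\ell$ of these factors with distinct indices is therefore at most
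$B\alpha^\ell$. Iterating~\eqref{err} yields
\[
\|e_k\|\le B(\alpha L_f)^k\|e_0\|
+B\alpha\sum_{j=0}^{k-1}(\alpha L_f)^{k-1-j}\xi_j .
\]
Moreover,
\begin{equation}
E\|G(x_j)w_j\|^2\le\delta\mathbf{v}^2E\big(\|\mathcal{A}(x_j)\|\,\|w_j\|^2\big)
\le m\delta\mathbf{v}^2C_A, \label{noise}
\end{equation}
so $(E\xi_j^2)^{1/2}\le\sigma$. By Minkowski's inequality, the above bound on
$\|e_k\|$ has $L^2$ norm at most
$B(\alpha L_f)^k(E\|e_0\|^2)^{1/2}+B\alpha\sigma/(1-\alpha L_f)$. Squaring proves
(b) and~(c). \hfill$\square$

\medskip
\noindent\textbf{Remark:} Independence was used only in~\eqref{noise}, and is not
needed there when $\|\mathcal{A}(x_j)\|\le C_A$ surely, as in~\cite{dash}. Note
also that $L_f$ depends on $\delta$, because the form of $f$ forces
$1-L_f\le\delta\mathbf{v}L_a$. Either threshold must therefore be checked with
the value of $L_f$ that belongs to the sampling interval in use.

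\section{EXAMPLE OF DIVERGENCE}
This section is not needed for Theorem~1. It shows that part~(a) does not extend
to $N=\infty$, with $\delta_{max}$ or with any other positive threshold fixed for
the network.

\medskip
\noindent\textbf{Theorem 2:} \textit{There is a network with three species and
ten reactions, with $C=[\,I_2\ \ 0\,]$ and $x_0=0$, such that the following hold
for every $\delta\in(0,1]$, $r>0$, $R=rI_2$ and $0\preceq P_0^+\preceq rI_3$.}
\begin{itemize}
\item[(a)] \textit{Assumptions 2 and 4 hold on $D=\mathbb{R}^3$, and the state
stays in the compact set $\Omega=\{0\}$. For each $\delta$, the condition
$\delta<\delta_{max}$ holds once $r$ is large enough.}
\item[(b)] \textit{There is a nonempty open set $U\subset\mathbb{R}^3$, depending
on $\delta$ and $r$, with this property. If Assumptions 1 and 3 hold and
$\Pr(\hat x_0^+\in U)>0$, then the filter with covariance~\eqref{Q} satisfies
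$E(\|e_k\|^2)\ge c_0(1+\delta)^{2k}$ for some $c_0>0$ and all $k$.}
\end{itemize}

Part (b) applies to a deterministic start in $U$. It also applies to
$e_0\sim\mathcal{N}(0,P_0^+)$ with $P_0^+$ positive definite, however small.

In the network, a hidden species drives the production of two measured ones.
Overestimating it makes the measurements fall short of the prediction. The filter
attributes the shortfall to conversion into the hidden species and raises that
estimate further. The Jacobian terms that would oppose this are masked by extra
reaction noise.

\medskip
\noindent\textbf{Step 1:} We construct the network. Write $x=(u,s)$ with
$u\in\mathbb{R}^2$, and $[z]_\pm=\max\{\pm z,0\}$. Let
$\varphi=(\varphi_1,\varphi_2)^T$ vanish for $s\le1$, and for $s\ge1$ set
\[
\varphi_1(s)=\frac12\int_1^s[\sin\log t]_+\,dt,\qquad
\varphi_2(s)=\frac12\int_1^s[\sin\log t]_-\,dt .
\]
Then $\varphi$ is continuously differentiable, each $s\varphi_i'(s)$ is
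nonnegative and Lipschitz, and
\begin{equation}
0\le\varphi_i'\le\tfrac12,\qquad \varphi_1'\varphi_2'=0,\qquad
e^{-2\pi}s\le\varphi_i(s)\le\tfrac{s}{2}\quad\text{for } s\ge e^{2\pi}.
\label{phi}
\end{equation}
For the lower bound, substitute $t=e^z$ and integrate over the period
$[\log s-2\pi,\log s]$, on which $e^z\ge e^{-2\pi}s$ and $[\sin z]_\pm$ has
integral $2$.

Let $M=4000$, so that $Me^{-2\pi}\ge6$, and let $\Lambda=1+2M^2$. With
$\varepsilon_1,\varepsilon_2,\varepsilon_3$ the standard basis and $i=1,2$, the
reactions are
\[
\begin{array}{c|c}
\text{column of }V&\text{propensity}\\ \hline
\pm\varepsilon_i&[\varphi_i(s)-u_i]_\pm+\tfrac12\Lambda s\varphi_i'(s)\\
\pm\varepsilon_3&[-s]_\pm\\
\pm(\varepsilon_i-M\varepsilon_3)&\tfrac12|s|
\end{array}
\]
The propensities are nonnegative and globally Lipschitz. They vanish at $0$, so
$x_k=0$ and $y_k=v_k$ for all $k$, and we may take $C_A=1$. The drift is
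\[
f(u,s)=\big((1-\delta)u+\delta\varphi(s),\ (1-\delta)s\big).
\]
Since $\|\varphi'\|\le\frac12$, it is Lipschitz with $L_f=1-\delta/2$. For fixed
$\delta$ and $r\to\infty$ we have $\alpha\to1$ and $\beta\to0$ in~\eqref{g}, so
$g(\delta)\to L_f^2<1$. This proves~(a).

\medskip
\noindent\textbf{Step 2:} We follow one filter update. Write
$\hat x_k^+=(u_k,s_k)=(u,s)$, and split $P=P_k^+$ into the corresponding blocks.
Consider the conditions
\begin{equation}
s\ge s_*,\qquad \|u\|\le\sqrt s,\qquad P_{uu}\preceq rI,\qquad
P_{ss}\le\Lambda s. \label{inv}
\end{equation}
We claim that if $s_*\ge e^{2\pi}$ is large enough in terms of $\delta$ and $r$,
then~\eqref{inv} and $\|y_{k+1}\|\le\frac12\sqrt s$ imply that
$s_{k+1}\ge(1+\delta)s$ and that~\eqref{inv} holds at time $k+1$. The constants
in $O(\cdot)$ below depend only on $\delta$ and $r$.

The Jacobian and the blocks of~\eqref{Q} are
\begin{gather*}
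F_k=\begin{bmatrix}(1-\delta)I&\delta\varphi'\\0&1-\delta\end{bmatrix},\qquad
Q_{uu}=\delta\operatorname{diag}\big(s+|\varphi_i-u_i|+\Lambda s\varphi_i'\big),\\
Q_{su}=-\delta Ms\,(1,1),\qquad Q_{ss}=\delta\Lambda s .
\end{gather*}
Put $\theta=P_{ss}/s\in[0,\Lambda]$. Since $P\succeq0$, we have
$\|P_{su}\|\le\sqrt{r\Lambda s}$. The matrix $\varphi'(\varphi')^T$ is diagonal
by~\eqref{phi}. Writing $P^-=P_{k+1}^-$ and $S=P_{uu}^-+rI$, we obtain
\begin{align*}
S&=\delta s\operatorname{diag}(d_1,d_2)+O(\sqrt s),\qquad
d_i=1+\frac{\varphi_i}{s}+\Lambda\varphi_i'+\delta\theta(\varphi_i')^2\ge1,\\
P_{su}^-&=-\delta s\,\big(M-(1-\delta)\theta\varphi_i'\big)_{i=1,2}+O(\sqrt s).
\end{align*}
For large $s$ this gives
$S^{-1}=(\delta s)^{-1}\operatorname{diag}(1/d_i)+O(s^{-3/2})$. The innovation is
\[
\eta=y_{k+1}-(1-\delta)u-\delta\varphi=-\delta\varphi+O(\sqrt s),
\]
and $\eta=O(s)$. Hence $s_{k+1}=(1-\delta)s+P_{su}^-S^{-1}\eta$ becomes
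\[
s_{k+1}=(1-\delta)s
+\delta\sum_{i=1}^2\varphi_i\,\frac{M-(1-\delta)\theta\varphi_i'}{d_i}
+O(\sqrt s).
\]
By~\eqref{phi}, some index has $\varphi_i'=0$. For that index $d_i\le\frac32$, so
its summand is at least $\frac23Me^{-2\pi}s\ge4s$. For the other index
$\theta\varphi_i'\le\Lambda\varphi_i'\le d_i$, so its summand is at least
$-\varphi_i\ge-s/2$. Therefore, for large $s_*$,
\[
s_{k+1}\ge\big(1+\tfrac52\delta\big)s-O(\sqrt s)\ge(1+\delta)s .
\]
Using $P_{uu}^-=S-rI$ and $P_{k+1}^+\preceq P^-$, we also get
\begin{gather*}
\|u_{k+1}\|=\|y_{k+1}-rS^{-1}\eta\|\le\tfrac12\sqrt s+O(1)\le\sqrt s,\\
(P_{k+1}^+)_{uu}=rI-r^2S^{-1}\preceq rI,\\
(P_{k+1}^+)_{ss}\le(1-\delta)^2\Lambda s+\delta\Lambda s\le\Lambda s .
\end{gather*}
As $s_{k+1}\ge s$, the claim follows.

\medskip
\noindent\textbf{Step 3:} We bound the probability that the update repeats
forever. Enlarge $s_*$ so that $s_*\ge32r/\delta$, and put
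$U=\{(u,s):s>s_*,\ \|u\|<\sqrt s\}$. If $\hat x_0^+\in U$, then~\eqref{inv} holds
at time $0$. Let $H$ be the event that
$\|y_{k+1}\|^2\le\frac14s_*(1+\delta)^k$ for every $k\ge0$. It is independent of
$\hat x_0^+$. Since $E\|y_{k+1}\|^2=2r$, Markov's inequality gives
\[
1-\Pr(H)\le\sum_{k\ge0}\frac{8r}{s_*(1+\delta)^k}
\le\frac{16r}{\delta s_*}\le\frac12 .
\]
On $H\cap\{\hat x_0^+\in U\}$, Step~2 applies at every time by induction, so
$\|e_k\|\ge s_k\ge(1+\delta)^ks_0$. Thus
\begin{equation}
E(\|e_k\|^2)\ge\tfrac12(1+\delta)^{2k}
E\big(s_0^2\,\mathbf{1}_{\{\hat x_0^+\in U\}}\big), \label{lower}
\end{equation}
which proves~(b). \hfill$\square$

\medskip
\noindent\textbf{Remark:} By~\eqref{lower}, the constant $C_0$ in Theorem~1(a)
must depend on $N$. Taking $\hat x_0^+=(0,0,s_0)$ with $s_0\to\infty$ shows that,
with $C_1=1$ and $N$ large, it must also depend on the initial error. For large
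$r$, the capped filter on this same network is bounded for all time by
Theorem~1(c).

\section{CONCLUSION}
For a contractive drift and Lipschitz propensities bounded along the true
trajectory, the two inequalities~\eqref{cov} and~\eqref{err} yield the
finite-horizon theorem of~\cite{dash}. For $\delta<\delta_*$ they also yield
explicit constants independent of the horizon, as long as the propensities
entering $Q_k$ are at most $C_A$. A cap enforces that condition. Without it the
filter can diverge under the same hypotheses. Our example is not of mass-action
type, and we make no claim about the unmodified filter on the infinite horizon
for mass-action networks.

\end{document}
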